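# A Cube-Root Law for Reinforcement Learning with $n$-wise Comparisons and General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preference-based reinforcement learning (PbRL) with $n$-wise comparisons: in each of $K$ episodes the agent produces $n$ trajectories, and an overseer compares every pair. Chen et al. (2022) introduced this model. For known transitions their stated regret bound is $\tilde O(d\sqrt K)$, where $d$ bounds the Eluder dimension and the log-cardinality of the preference class. We prove that no algorithm attains this bound in general, even after adding the cost $n$ of the first episode. The minimax regret is
$$\tilde\Omega\big(\min\{nK,\; n+d\,n^{1/3}+d\sqrt K\}\big),$$
already for deterministic transitions, independent labels and strongly transitive preferences. For known deterministic transitions, we give an algorithm showing that the cube-root term is sharp. In particular, when $n\epsilon\ge d$, the earlier bound predicts that $\tilde O(1)$ episodes find an $\epsilon$-optimal policy, whereas the minimax number is $\tilde\Theta(1+d/(n\epsilon)^{2/3})$.

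## 1 Introduction

Reinforcement learning usually starts from a reward function, but for many tasks a person can more easily say which of two outcomes is better. PbRL learns from such judgments. When producing a trajectory costs more than judging it, it is natural to reuse each trajectory in many comparisons.

Chen et al. (2022) formalized this as RL with $n$-wise comparisons. An episode incurs the regret of $n$ trajectories and returns $\binom n2$ labels. In their Theorem 5.1 these effects cancel, so the cost of learning the preference function is $\tilde O(d\sqrt K)$ for every $n$. They give no lower bound for this model.

One correction is immediate: the first episode is played without information and can cost $\Omega(n)$. The real question is whether anything else is lost. The $\binom n2$ pairs must all be formed from the same $n$ trajectories, and they are chosen before any of their labels is seen. Are they nevertheless as useful as $\binom n2$ freely chosen comparisons?

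We show that they are not, and we quantify the loss.

- **A lower bound.** The minimax regret contains a term $d\,n^{1/3}$. For $n=d^{9/8}$ and $K=d^{1/4}$, it is $\tilde\Omega(d^{11/8})$, while $n+d\sqrt K=2d^{9/8}$. The hard preferences have a total order and satisfy strong stochastic transitivity and the stochastic triangle inequality.
- **An upper bound.** For known deterministic transitions, our algorithm has regret $\tilde O(n+dn^{1/3}+d^{5/4}K^{1/4}+d\sqrt K)$. This determines the minimax regret when $K\le n^{4/3}/d$ or $K\ge d$. It also gives the corrected bound $\tilde O(n+d^{3/2}+d\sqrt K)$, in which the exponent $3/2$ is optimal.
- **The number of episodes.** When $n\epsilon\ge d$, a single episode already contains $\Omega(d^2/\epsilon^2)$ labels. Throughout this regime, $\tilde\Theta(1+d/(n\epsilon)^{2/3})$ episodes are necessary and sufficient to find an $\epsilon$-optimal policy.

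## 2 Related Work

**Preference-based RL.** The closest work is Chen et al. (2022), whose $\Omega(d\sqrt K)$ lower bound concerns $n=2$. Lee et al. (2025) prove upper and lower bounds for longer rankings under a linear Plackett–Luce model. Our model has general preference functions and a separate label for each pair.

**Dueling Bandits.** The two transitivity conditions come from Yue et al. (2012). Du et al. (2020) allow all pairs within a chosen subset to be compared, and Agarwal et al. (2022) limit the number of batches. Their guarantees depend polynomially on the number of arms, which can be exponential in $d$ here.

**Limited Adaptivity with Function Approximation.** For numerical rewards and batches of size $n$, Chan et al. (2021) bound the additional regret by $O(nd)$. Pacchiano et al. (2023) plan queries for Eluder classes without seeing rewards, and separate static from adaptive sampling on a particular class. Our algorithm borrows from both papers the idea of treating scheduled queries as if they had been answered. Their batches may contain arbitrary queries, so the constraint studied here does not arise.

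**Lower Bound Techniques.** A hidden object that can be uncovered only a little at a time is a classical device in parallel lower bounds (Nemirovski, 1994). We combine it with a random code that acts like a secret-sharing scheme (Shamir, 1979), analyzed by soft covering (Wyner, 1975). Elder (2016) also uses codes to keep a posterior undecided, in adaptive data analysis. The new ingredients are an Eluder dimension bound for the coded class and a bound on how much of the code a set of trajectories can read.

## 3 Preliminaries

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $d,n,K$. Throughout, $d\ge1$ and $n\ge2$ are integers.

### 3.1 RL with $n$-wise Comparisons

We work with an episodic MDP that has known deterministic transitions and a finite set $\mathcal X$ of feasible trajectories. Selecting a deterministic policy amounts to selecting an element of $\mathcal X$, and the agent may randomize. Lower bounds in this setting apply to the full model of Chen et al. (2022).

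We center preferences by writing $f(x,y)=\Pr(x\text{ is preferred to }y)-\frac12$. Thus $f(x,y)=-f(y,x)\in[-\frac12,\frac12]$. The true function $f^*$ lies in a known finite class $\mathcal F$.

**Assumption 3.1.** Every $f\in\mathcal F$ has a *winner*: a trajectory $x$ with $f(x,y)\ge0$ for all $y$.

This is the assumption of Chen et al. (2022) for deterministic policies. Fix a winner $x^*$ of $f^*$, and call $G(x)=f^*(x^*,x)\in[0,\frac12]$ the *gap* of $x$.

In episode $k$ the agent executes $x_{k,1},\dots,x_{k,n}$, with repetitions allowed. For each $i<j$ it then receives an independent Bernoulli label with mean $\frac12+f^*(x_{k,i},x_{k,j})$. Its regret is
$$Reg(K)=\sum_{k=1}^K\sum_{i=1}^nG(x_{k,i}).$$

### 3.2 General Function Approximation

**Definition 3.2.** An *$\eta$-chain* is a sequence $(z_i,\Delta_i)$ of pairs $z_i\in\mathcal X^2$ and *witnesses* $\Delta_i\in\mathcal F-\mathcal F$ such that
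$$|\Delta_i(z_i)|\ge\eta\qquad\text{and}\qquad\sum_{j<i}\Delta_i(z_j)^2\le\eta^2\qquad\text{for every }i.$$
The $\alpha$-Eluder dimension (Russo and Van Roy, 2013) is the greatest length of an $\eta$-chain with $\eta\ge\alpha$.

A problem $(\mathcal X,\mathcal F)$ has *complexity at most $d$* if $\ln|\mathcal F|\le d$ and its $\alpha$-Eluder dimension is at most $d$ for every $\alpha>0$. The minimax regret is
$$\mathfrak R(d,n,K)=\sup_{(\mathcal X,\mathcal F)}\ \inf_{\text{algorithm}}\ \max_{f^*,x^*}\ \mathbb E\,Reg(K),$$
where the supremum is over problems of complexity at most $d$.

## 4 Main Results for RL with $n$-wise Comparisons

We describe the algorithm and its guarantee first. The lower bound in Section 4.3 is our main result, and its proof is independent of the algorithm.

### 4.1 Algorithm

The algorithm takes $\delta\in(0,1)$ and positive integers $J,\kappa$ with $\kappa4^{-J}\le n^{-2}$. Set
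$$m=\lfloor n/2\rfloor,\qquad p=\lceil d/m\rceil,\qquad\beta=4(d+\ln(1/\delta)).$$
It runs for $\kappa$ *stages* of $2Jp$ episodes each. For every *scale* $\eta\in\{2^{-1},\dots,2^{-J}\}$ define
$$t=\frac\beta{\eta^2},\quad u=\frac m{\sqrt t},\quad R=\big\lceil\min\{u,d/u\}^{2/3}\big\rceil,\quad r=\min\big\{\lceil\sqrt{t/R}\,\rceil,\lfloor m/R\rfloor\big\}.\tag{1}$$
We suppress the dependence on $\eta$. Note that $R\le m$ and $R\le d\le t$.

**Confidence Sets and Candidates.** Let $\ell_k(f)$ be the squared error of $\frac12+f$ on the labels of stages $1,\dots,k$. Put $\mathcal B_1=\mathcal F$ and
$$\mathcal B_{k+1}=\{f\in\mathcal B_k:\ell_k(f)\le\min_{f'\in\mathcal F}\ell_k(f')+\beta/4\},$$
keeping $\mathcal B_k$ if this set is empty. The *candidate set* $\mathcal C_k$ consists of all winners of members of $\mathcal B_k$.

**Stars.** An *$\eta$-star* is an $\eta$-chain of length $R$ whose pairs $(x,x_1),\dots,(x,x_R)$ share their first trajectory. To *schedule* it, we put $Rr$ copies of $x$ and $r$ copies of each $x_i$ in one episode. This uses $2Rr$ slots and gives each pair $Rr^2$ labels of its own.

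Let $Z_\eta$ be the list of pairs from the $\eta$-stars scheduled so far. A star is *available* in stage $k$ if its trajectories lie in $\mathcal C_k$ and each of its witnesses satisfies
$$\sum_{z\in Z_\eta}\Delta(z)^2\le\frac{\beta}{Rr^2}.\tag{2}$$

**Pivots.** Each stage also compares candidates against one *pivot*, drawn from the preceding stage. Many poor pivots would form an available star centered at $x^*$. Once the available stars run out, few poor pivots can therefore occur.

> **Algorithm 1 (Star Planning).** Choose any pivot $y_1$. In stage $k=1,\dots,\kappa$:
>
> 1. For each scale $\eta$, reserve $p$ episodes. In each, make $\lfloor m/(Rr)\rfloor$ attempts to schedule an available $\eta$-star. Append its pairs to $Z_\eta$ after each success.
> 2. For each scale $\eta$, reserve another $p$ episodes, each containing $m$ *pivot slots* filled with $y_k$. Take a longest $\eta$-chain with pairs in $\mathcal C_k\times\{y_k\}$. For each of its at most $d$ pairs $(x,y_k)$, place $\lfloor pm/d\rfloor$ copies of $x$ among the other slots of these episodes.
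> 3. Fill unused slots from $\mathcal C_k$, execute the episodes, and compute $\mathcal B_{k+1}$.
> 4. Draw a non-pivot slot of this stage uniformly, and let $y_{k+1}$ be its trajectory.

### 4.2 Regret Upper Bound

**Theorem 4.1.** Take $\delta=1/(nK)$, $J=\lceil\log_2(nK)\rceil$ and $\kappa=\lceil K/(2Jp)\rceil$. On every problem of complexity at most $d$, Algorithm 1 satisfies
$$\mathbb E\,Reg(K)\le\tilde O\big(n+d\,n^{1/3}+d^{5/4}K^{1/4}+d\sqrt K\big).$$

The proof is in Appendix A and uses the Eluder dimension only at $\alpha=1/(2nK)$. By the weighted AM–GM inequality, the bound is at most
$$\tilde O\big(n+d^{3/2}+d\sqrt K\big).\tag{3}$$

### 4.3 Information-Theoretic Lower Bound

**Theorem 4.2.** Let $c=2^{-20}$, $\epsilon\in(0,\frac14]$ and $b=\lceil\log_2(4nd)\rceil$. Suppose that
$$1\le K\le\frac{c\,d}{\max\{b,\ (n^2\epsilon^2b)^{1/3}\}}.\tag{4}$$
There is a problem of complexity at most $d$ with the following properties.

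1. Every $f\in\mathcal F$ has a winner $w$ with $f(w,y)=\epsilon$ for all $y\ne w$.
2. For every $f\in\mathcal F$, the relation $x\succ y\iff f(x,y)>0$ is a total order, and $f(x,z)=\max\{f(x,y),f(y,z)\}$ whenever $x\succ y\succ z$.
3. For every algorithm there is an $f^*\in\mathcal F$ under which, with probability at least $\frac14$, the winner is never executed in $K$ episodes. On this event $Reg(K)=\epsilon nK$.

Property 3 remains true if every new trajectory is also compared once with every trajectory from earlier episodes.

Property 2 implies both strong stochastic transitivity and the stochastic triangle inequality. Property 3 says that an agent restricted to $K\le cd/b$ episodes needs $\tilde\Omega(d^{3/2}/(\epsilon\sqrt K))$ trajectories.

The proof is in Appendix B; here is the idea. Trajectories are the leaves of a binary tree of depth $H=Kb$. A comparison reads a noisy bit stored at the node where the two leaves separate. On the winner's path this bit has strength $\epsilon$ and points toward the winner. Following these bits uncovers only about $b$ levels per episode.

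Without further structure, this class would have Eluder dimension exponential in $H$. We therefore store a random codeword of strength $\gamma\asymp\epsilon/\sqrt d$ on the other nodes. The code rules out long chains, but it helps the agent only after $\Omega(d)$ of its bits have been read. All the comparisons among $N$ trajectories read only $O(\gamma N\sqrt H)$ bits. Requiring $\gamma nK\sqrt{Kb}\lesssim d$ gives (4).

**Corollary 4.3.** For $d$ larger than an absolute constant, and all $n$ and $K$,
$$\mathfrak R(d,n,K)\ge\tilde\Omega\big(\min\{nK,\ n+d\,n^{1/3}+d\sqrt K\}\big).$$
This is tight up to logarithmic factors if $K\le n^{4/3}/d$ or $K\ge d$. For all other parameters it is tight within a factor $\tilde O(d^{1/9})$. The exponent $3/2$ in (3) cannot be reduced.

**Remark 4.4.** With a known transition kernel and $\delta=1/(nK)$, Theorem 5.1 of Chen et al. (2022) would give $\mathfrak R=\tilde O(d\sqrt K)$. It therefore cannot hold for all $n$. Their Lemma D.5 applies a width-sum bound that requires each confidence set to be narrow on all preceding comparisons, including those of the current episode. Our example can also be written with horizon one and one action per leaf, so extra horizon factors do not repair the statement.

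## 5 Episode Complexity with $n$-wise Comparisons

We now ask how many rounds of feedback are needed when labels are plentiful.

### 5.1 Setup and Learning Objective

**Definition 5.1.** Let $\mathfrak K(d,n,\epsilon)$ be the least positive $K$ with the following property. For every problem of complexity at most $d$, some algorithm uses at most $K$ episodes and, for every $f^*$ and $x^*$, outputs $\hat x$ with $G(\hat x)<\epsilon$ with probability at least $9/10$.

### 5.2 Theoretical Guarantees

**Theorem 5.2.** Let $\epsilon\le\frac14$ and $n\epsilon\ge d$, and put $\Gamma=1+d/(n\epsilon)^{2/3}$. Then
$$\Omega(\Gamma/\log n)\le\mathfrak K(d,n,\epsilon)\le O(\Gamma\log n).$$

The proof is in Appendix D. A regret of $\tilde O(n+d\sqrt K)$ would give constant accuracy in $\tilde O(1)$ episodes with $n\asymp d$. The true requirement at that batch size is $\tilde\Theta(d^{1/3})$ episodes. Polylogarithmically many episodes suffice only when $n=\tilde\Omega(d^{3/2}/\epsilon)$.

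## 6 Conclusion

Under general function approximation, the quadratic number of labels in an $n$-wise episode does not fully pay for its $n$ trajectories. The shortfall is a sharp term $dn^{1/3}$ in the regret, which matters when batches are large and episodes are few.

Three questions remain. First, our regret bounds differ by up to $d^{1/9}$ when $n^{4/3}/d<K<d$. Second, our upper bounds require known deterministic transitions, and stochastic transitions may cost more. Third, our hard class is nonlinear, and we do not know whether linear features of trajectory pairs can produce the same effect.

## A Proof of Theorem 4.1

Write $\|\Delta\|_j^2$ for the sum of $\Delta(z)^2$ over all comparisons in stage $j$. The first lemma is the usual least-squares bound (cf. Russo and Van Roy, 2013).

**Lemma A.1.** With probability at least $1-\delta$, for all $k$ we have $f^*\in\mathcal B_k$, and $\sum_{j<k}\|f-f^*\|_j^2\le\beta$ for every $f\in\mathcal B_k$.

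*Proof.* Fix $f$ and put $\Delta=f-f^*$. Order the labels, and let $z_i$ and $\zeta_i$ be the pair and the centered noise of the $i$-th label. By Hoeffding's lemma, $\exp\big(\sum_i[2\zeta_i\Delta(z_i)-\frac12\Delta(z_i)^2]\big)$ is a supermartingale. Ville's inequality and a union bound over $\mathcal F$ give, with probability at least $1-\delta$, for all $f$ and $k$,
$$\ell_k(f)-\ell_k(f^*)=\sum_i\big[\Delta(z_i)^2-2\zeta_i\Delta(z_i)\big]\ge\frac12\sum_{j\le k}\|\Delta\|_j^2-\frac\beta4 .$$
Both claims follow from the definition of $\mathcal B_k$. ∎

Call this event $\mathcal E$. On $\mathcal E$, we have $x^*\in\mathcal C_k$ for all $k$.

**Lemma A.2.** For every stage $j$, $x\in\mathcal C_j$ and $\Delta\in\mathcal F-\mathcal F$,
$$\Delta(x,y_j)^2\le4^{-J}+\frac{8d}{pm^2}\|\Delta\|_j^2 .$$

*Proof.* Suppose $|\Delta(x,y_j)|\ge2^{-J}$, and choose a scale with $\eta\le|\Delta(x,y_j)|\le2\eta$. The chain of step 2 cannot be extended, so the sum of $\Delta^2$ over its pairs exceeds $\eta^2$. Each of these pairs receives at least $m\lfloor pm/d\rfloor\ge pm^2/(2d)$ labels of its own. Hence $\Delta(x,y_j)^2\le4\eta^2\le8d\|\Delta\|_j^2/(pm^2)$. ∎

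**Lemma A.3.** For a scale $\eta$, let $T_\eta$ count the $k\in\{2,\dots,\kappa+1\}$ with $G(y_k)\ge\eta$. There is an absolute constant $C$ such that, on $\mathcal E$,
$$p\,T_\eta\le C\,\Psi(u),\qquad\text{where }\Psi(u)=1+(d/u)^{2/3}+d\,u^{-4/3}+d\,u^{-2}.$$

*Proof.* Let $k_0$ be the first stage in which an attempt to schedule an $\eta$-star fails, with $k_0=\kappa+1$ if none does. All later attempts also fail, because the candidate sets shrink.

*Before the failure.* By (2) and the definition of a star, the witness of each entry of $Z_\eta$ has squared sum at most $\beta/(Rr^2)+\eta^2$ on the preceding entries. Lemma E.1 gives $|Z_\eta|\le d(2+t/(Rr^2))$. Each stage before $k_0$ adds $pR\lfloor m/(Rr)\rfloor\ge pm/(2r)$ entries. From (1), $r\le2\sqrt{t/R}$ and $t/(Rr)\le\sqrt{t/R}+2t/m$. Therefore
$$p(k_0-1)\le\frac{2d}m\Big(2r+\frac t{Rr}\Big)\le\frac{10d}{u\sqrt R}+\frac{4d}{u^2}.\tag{5}$$

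*After the failure.* Consider $k\ge k_0+2$ with $G(y_k)\ge\eta$. The pivot $y_k$ is a winner of some $f_k\in\mathcal B_{k-1}$. The difference $\Delta_k=f^*-f_k$ satisfies
$$\Delta_k(x^*,y_k)\ge\eta\qquad\text{and}\qquad\sum_{j\le k-2}\|\Delta_k\|_j^2\le\beta.$$
All entries of $Z_\eta$ were labeled by stage $k_0\le k-2$, so $\Delta_k$ satisfies (2). Moreover $\kappa4^{-J}\le n^{-2}\le d\beta/(pm^2)$, so Lemma A.2 gives
$$\sum_{j\le k-2}\Delta_k(x^*,y_j)^2\le\frac{9d\beta}{pm^2}.$$

Apply Lemma E.1 separately to the even and the odd indices $k$ under consideration. Their pairs $(x^*,y_k)$ split into at most $2(1+9d/(pu^2))$ chains at scale $\eta$. All trajectories involved lie in $\mathcal C_{k_0}$. If one chain had length at least $R$, its first $R$ terms would have been an available star at the failed attempt. Hence
$$T_\eta\le k_0+2R\big(1+9d/(pu^2)\big).$$

Now $p\le1+d/m\le2+d^2/m^2\le2+d/u^2$. Together with (5), this gives
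$$pT_\eta=O\Big(\frac d{u\sqrt R}+R\Big(1+\frac d{u^2}\Big)\Big).$$
If $u\ge\sqrt d$, then $R=\lceil(d/u)^{2/3}\rceil$ and the right side is $O(1+(d/u)^{2/3})$. Otherwise $R=\lceil u^{2/3}\rceil$ and it is $O(du^{-4/3}+du^{-2})$. ∎

*Proof of Theorem 4.1.* Gaps are nonnegative, so we may complete the last stage. A stage has $S=2Jpn$ slots. The pivot slots of stage $k$ cost at most $S\,G(y_k)$. Its other slots cost at most $S$ times the conditional expectation of $G(y_{k+1})$. Thus
$$\mathbb E\,Reg(K)\le\frac S2+2S\,\mathbb E\sum_{k=2}^{\kappa+1}G(y_k).$$
We have $G(y)\le2^{-J}+\sum_\eta\eta\,\mathbf 1\{G(y)\ge\eta\}$, $\ pT_\eta\le p\kappa\le K+p$, and $np\le n+3d$. The term $2^{-J}$ and the complement of $\mathcal E$ together contribute $O(Jd)$. By Lemma A.3,
$$\mathbb E\,Reg(K)\le O(J^2(n+d))+O(J)\sum_\eta n\eta\min\{K,\Psi(u)\}.$$
Finally, $n\eta\le\min\{n,3u\sqrt\beta\}$, and
$$u\min\{K,du^{-4/3}\}\le d^{3/4}K^{1/4},\qquad u\min\{K,du^{-2}\}\le\sqrt{dK}.$$
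Each summand is therefore $O\big(n+(nd^2\beta)^{1/3}+\sqrt\beta\,d^{3/4}K^{1/4}+\sqrt{\beta dK}\big)$. Since $\beta=\tilde O(d)$, the theorem follows. ∎

## B Proof of Theorem 4.2

Set
$$s=\lfloor2^{-16}d\rfloor,\qquad N=nK,\qquad H=Kb,\qquad\gamma=\epsilon/\sqrt s.$$
Condition (4) forces $d\ge2^{20}$, so $s\ge\max\{16,cd\}$. It then gives
$$\gamma\le\epsilon/4,\qquad H\le s,\qquad4N\le2^b\le2^s,\qquad\gamma N\sqrt H\le s.\tag{6}$$

### B.1 Construction

The MDP has one state, actions $\pm1$ and horizon $H$, so $\mathcal X=\{\pm1\}^H$. Let $\mathcal V$ be the set of *nodes*, that is, sign strings of length less than $H$. For $x\ne y$, let $x\wedge y\in\mathcal V$ be their longest common prefix.

Given $w\in\mathcal X$ and $h\in\{\pm1\}^{\mathcal V}$, define
$$\phi_{w,h}(v)=\begin{cases}\epsilon\,w_{|v|+1}&\text{if $v$ is a prefix of $w$},\\ \gamma\,h(v)&\text{otherwise.}\end{cases}$$
Set $f_{w,h}(x,x)=0$, and for $x\neq y$ set
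$$f_{w,h}(x,y)=x_{|v|+1}\,\phi_{w,h}(v),\qquad v=x\wedge y.$$
This function is antisymmetric, and $f_{w,h}(w,y)=\epsilon$ for $y\ne w$. This is property 1.

The signs of $\phi_{w,h}$ order the two children of every node, and $\succ$ is the resulting lexicographic order. If $x\succ y\succ z$, then $x\wedge z$ is the shorter of $x\wedge y$ and $y\wedge z$. Since $|\phi_{w,h}|$ never increases down a branch, property 2 follows.

Let $Q=\lceil e^{50s}\rceil$ and $\Theta=\mathcal X\times\{1,\dots,Q\}$. A *code* assigns some $h_\theta\in\{\pm1\}^{\mathcal V}$ to each $\theta=(w,q)\in\Theta$. It defines the class $\mathcal F=\{f_{w,h_\theta}:\theta=(w,q)\in\Theta\}$, for which
$$\ln|\mathcal F|\le\ln|\Theta|\le51s\le d.$$
We draw all signs of the code independently and uniformly, and then fix one good realization. The agent knows the code.

### B.2 The Eluder Dimension

**Lemma B.1.** With probability greater than $\frac12$, every chain of $\mathcal F$, at every scale, has length less than $2^{16}s$.

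*Proof.* Put $M=2^{11}s$, and suppose that a chain of length $32M$ exists. Each of its pairs consists of distinct trajectories; let $v_i$ be the node where the $i$-th pair separates. Let $\theta_i=(w_i,q_i)$ and $\theta_i'=(w_i',q_i')$ define the $i$-th witness, and let $D_i$ be the difference of the corresponding functions $\phi$. Then
$$D_i(v_i)\ne0,\qquad\sum_{j<i}D_i(v_j)^2\le D_i(v_i)^2\le4\epsilon^2.\tag{7}$$

Define $g_w(v)=w_{|v|+1}$ if $v$ is a prefix of $w$, and $g_w(v)=0$ otherwise. Put $A_i=g_{w_i}-g_{w_i'}$. There are two cases at any node $v$:

- If $A_i(v)\ne0$, then $|D_i(v)|\ge\epsilon-\gamma\ge3\epsilon/4>2\gamma$.
- If $A_i(v)=0$, then $|D_i(v)|\in\{0,2\gamma\}$.

*Step 1: a triangular subsequence.* Call $i$ *coarse* if $A_i(v_i)\ne0$, and *fine* otherwise. Set $U_i=A_i$ for coarse indices and $U_i=D_i$ for fine indices. By (7), the number of $j<i$ with $U_i(v_j)\ne0$ is at most seven for coarse $i$ and at most one for fine $i$.

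Keep the more frequent type. Color its indices in increasing order with eight colors, giving $i$ a color different from every earlier $j$ with $U_i(v_j)\neq0$. Some color is used at least $2M$ times. After renumbering, we obtain $2M$ indices of one type that satisfy (7) and
$$U_i(v_i)\ne0,\qquad U_i(v_j)=0\quad(j<i).\tag{8}$$
In particular, their nodes are distinct. For either type, $A_i(v_j)=0$ when $j<i$.

*Step 2: the witnesses form a forest.* Regard $\{\theta_i,\theta_i'\}$ as an edge on $\Theta$. Each $U_i$ is a difference of functions attached to the two endpoints, by the same rule for all $i$. Along a cycle, a signed sum of the $U_i$ would therefore vanish. Evaluate this sum at $v_j$, where $j$ is the smallest index in the cycle. By (8), exactly one term is nonzero, a contradiction. The same argument excludes loops and repeated edges.

*Step 3: the codewords rarely disagree.* Fix $i$, and consider $j<i$ with $h_{\theta_i}(v_j)\ne h_{\theta_i'}(v_j)$. At most $H\le s$ of these nodes are prefixes of $w_i$. The others are prefixes of neither $w_i$ nor $w_i'$, because $A_i(v_j)=0$. Each of them contributes $4\gamma^2$ to (7), so there are at most $\epsilon^2/\gamma^2=s$. Consequently,
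$$\sum_{i=M+1}^{2M}\sum_{j=1}^M\mathbf 1\{h_{\theta_i}(v_j)\ne h_{\theta_i'}(v_j)\}\le2sM\le M^2/4.\tag{9}$$

*Step 4: a union bound.* For $M$ fixed distinct nodes and $M$ fixed edges forming a forest, the indicators in (9) are independent fair coins. By Hoeffding's inequality, their sum is at most $M^2/4$ with probability at most $e^{-M^2/8}$. There are at most $(|\mathcal V||\Theta|^2)^M\le|\Theta|^{3M}$ choices. Since $M\ge32\ln|\Theta|$, the total probability is at most $e^{-M^2/32}<\frac12$. ∎

### B.3 The Code Resembles Independent Signs

A *transcript* $\xi$ lists $N$ trajectories and the labels of their comparisons. The argument below uses only that each of the $\binom N2$ pairs of slots is labeled at most once, after both have been executed. It therefore covers both protocols in the theorem.

Let $L_\xi(w,h)$ be the product of the probabilities of the listed labels under $f_{w,h}$. Let $\bar L_\xi(w)$ be its average over uniform $h\in\{\pm1\}^{\mathcal V}$. The likelihood factors over nodes, so
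$$\frac{L_\xi(w,h)}{\bar L_\xi(w)}=\prod_{v\in\mathcal V}\big(1+\rho_v\,h(v)\big)\tag{10}$$
for numbers $\rho_v=\rho_v(\xi,w)\in[-1,1]$. Call $(\xi,w)$ *quiet* if $\sum_v\rho_v^2\le48s$. These definitions involve neither the code nor an algorithm.

**Lemma B.2.** With probability greater than $\frac12$, every quiet pair $(\xi,w)$ satisfies
$$\frac1Q\sum_{q=1}^QL_\xi(w,h_{(w,q)})\ge\frac12\bar L_\xi(w).$$

*Proof.* Fix a quiet pair. Over the random code, the ratios (10) for $q=1,\dots,Q$ are independent and nonnegative. They have mean one and second moment $\prod_v(1+\rho_v^2)\le e^{48s}$. By Lemma E.3, the inequality fails with probability at most $\exp(-e^{2s}/8)\le\exp(-4^s)$.

By (6), there are at most $2^{NH+N^2+H}\le2^{4^s}$ pairs $(\xi,w)$. The total failure probability is at most $(2/e)^{4^s}<\frac12$. ∎

Fix a code satisfying Lemmas B.1 and B.2. The resulting problem has complexity at most $d$.

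### B.4 The Winner Stays Hidden

Fix a deterministic algorithm. Let $\mathbb P_0$ be the law of $(\xi,w)$ when it is run against $f_{w,h}$, with $w\in\mathcal X$ and $h\in\{\pm1\}^{\mathcal V}$ independent and uniform. This run is well defined, since every label sequence also has positive probability under each member of $\mathcal F$.

**Lemma B.3.** $\mathbb P_0\big((\xi,w)\text{ is quiet}\big)\ge\frac34$.

*Proof.* By (10), $\rho_v$ is the posterior mean of $h(v)$ given $(\xi,w)$. Reveal $w$ first, and then the labels one at a time. The posterior mean of $h(v)$ is a martingale starting at zero. It changes only at a comparison whose trajectories separate at $v$, and only if $v$ is not a prefix of $w$. Such a label moves it from $\rho$ to
$$\frac{\rho+2\sigma\gamma}{1+2\sigma\gamma\rho}\qquad\text{for some }\sigma\in\{\pm1\}.$$
The size of this move is at most $2\gamma/(1-2\gamma)\le3\gamma$.

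Let $m_v$ be the total number of labels at $v$. Let $\tilde\rho_v$ be the final value of the martingale stopped after $\lfloor1/(9\gamma^2)\rfloor$ such labels. The node of the next comparison is determined by the past, so orthogonality of increments gives
$$\mathbb E_0\tilde\rho_v^2\le\mathbb E_0\min\{1,9\gamma^2m_v\}.$$
Also $\rho_v^2\le\tilde\rho_v^2+\mathbf 1\{9\gamma^2m_v>1\}$. Lemma E.2 with $\lambda=3\gamma$ and (6) now yield
$$\mathbb E_0\sum_v\rho_v^2\le2\,\mathbb E_0\sum_v\min\{1,9\gamma^2m_v\}\le12\gamma N\sqrt H\le12s.$$
Markov's inequality completes the proof. ∎

**Lemma B.4.** $\mathbb P_0(w\text{ is never executed})\ge\frac34$.

*Proof.* Let $E_k$ be the event that no trajectory of episode $k$ begins with the first $kb$ actions of $w$. Condition on the first $k-1$ episodes and the first $(k-1)b$ actions of $w$. These determine $E_1,\dots,E_{k-1}$; suppose they all hold.

Then no node compared so far at depth at least $(k-1)b$ is a prefix of $w$. At shallower nodes, $\phi_{w,h}$ depends on $w$ only through the conditioned actions. The likelihood of the past thus does not depend on the remaining actions of $w$, which are still uniform. So $E_k$ fails with conditional probability at most $n2^{-b}$.

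All the $E_k$ therefore hold with probability at least $1-N2^{-b}\ge\frac34$. In that case $w$ is never executed. ∎

*Proof of Theorem 4.2.* It remains to prove property 3. By Lemmas B.3 and B.4, with $\mathbb P_0$-probability at least $\frac12$ the pair $(\xi,w)$ is quiet and $w$ is never executed.

Now draw $\theta$ uniformly from $\Theta$ instead. By Lemma B.2, every quiet pair retains at least half of its $\mathbb P_0$-probability. The winner is therefore missed with probability at least $\frac14$. The code was fixed before the algorithm, so averaging over random seeds extends this to randomized algorithms. For any algorithm, some $\theta$ attains at least this average. ∎

## C Proof of Corollary 4.3

The terms $n$ and $d\sqrt K$ follow from the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). We include it to verify the complexity constraint.

**Lemma C.1.** For $d$ larger than an absolute constant, $\mathfrak R\ge n/8$ and $\mathfrak R=\Omega(\min\{nK,d\sqrt K/\log d\})$.

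*Proof.* Let $\mathcal X=\{\pm1\}^D$ and $f_w(x,y)=\frac\epsilon{2D}\langle w,x-y\rangle$, with $w\in\mathcal X$ and $\epsilon\le\frac14$.

In a chain of length $L$, we have $\Delta_i(z_j)=\frac{2\epsilon}D\langle a_i,e_j\rangle$ for some $a_i,e_j\in\{0,\pm1\}^D$. Put $V_i=I/D+\sum_{j<i}e_je_j^\top$. Since $\langle a_i,e_i\rangle$ is a nonzero integer,
$$a_i^\top V_ia_i\le1+\langle a_i,e_i\rangle^2\le2\langle a_i,e_i\rangle^2.$$
Cauchy–Schwarz gives $e_i^\top V_i^{-1}e_i\ge\frac12$. Hence $(3/2)^L\le\det V_{L+1}/\det V_1\le(1+LD)^D$, so $L=O(D\log(2D))$. Some $D=\Theta(d/\log d)$ therefore gives complexity at most $d$.

Draw $w$ uniformly. The gap of $x$ is $\epsilon/D$ times its Hamming distance from $w$. With $\epsilon=\frac14$, the first episode costs $n/8$ in expectation.

Next take $\epsilon=\min\{\frac14,D/(5n\sqrt K)\}$. Flipping one coordinate of $w$ changes each label mean by at most $2\epsilon/D$, and all means lie in $[\frac14,\frac34]$. The KL divergence between the two transcript laws is at most
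$$\frac{n^2K}2\cdot\frac{16}3\cdot\frac{4\epsilon^2}{D^2}<\frac12.$$
By Pinsker's inequality, each coordinate of each executed trajectory is wrong with probability at least $\frac14$. The expected regret is at least $\epsilon nK/4$. ∎

*Proof of Corollary 4.3.* Let $K_0=\lfloor cd/(bn^{2/3})\rfloor$. If $K_0\ge1$, apply Theorem 4.2 with $\epsilon=\frac14$ to the first $\min\{K,K_0\}$ episodes. This gives
$$\mathfrak R\ge\frac1{16}\min\Big\{nK,\ \frac{c\,d\,n^{1/3}}{2b}\Big\}.$$
If $K_0=0$, then $cdn^{1/3}/b<n$, and the same inequality follows from Lemma C.1. Combining it with Lemma C.1 proves the lower bound.

For tightness, use Theorem 4.1 and $Reg(K)\le nK$. The term $d^{5/4}K^{1/4}$ is at most $dn^{1/3}$ when $K\le n^{4/3}/d$, and at most $d\sqrt K$ when $K\ge d$. For all parameters,
$$\min\{nK,d^{5/4}K^{1/4}\}\le(nK)^{1/9}(d^{5/4}K^{1/4})^{8/9}=d^{1/9}(dn^{1/3})^{1/3}(d\sqrt K)^{2/3},$$
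which gives the factor $d^{1/9}$.

Finally, fix $\alpha\in(0,\frac14)$ and take $n=\lceil d^{3/2-3\alpha}\rceil$ and $K=\lceil d^{2\alpha}\rceil$. Then $\mathfrak R=\tilde\Omega(d^{3/2-\alpha})$, while $n+d\sqrt K$ is polynomially smaller. Since $\alpha$ can be arbitrarily small, no exponent below $3/2$ is valid in (3). ∎

## D Proof of Theorem 5.2

*Lower bound.* Put $K_0=\lfloor cd/(b(n\epsilon)^{2/3})\rfloor$. If $K_0\ge2$, it satisfies (4), because $n\epsilon\ge1$. In the resulting problem, only the winner has gap below $\epsilon$. A successful algorithm using fewer than $K_0$ episodes could execute its output in episode $K_0$, contradicting Theorem 4.2. Thus $\mathfrak K\ge\max\{1,K_0\}$. Since $d\le n$, we have $b=O(\log n)$, which proves the claim.

*Upper bound.* Take $\delta=1/20$, and let $\eta$ be the largest power of two not exceeding $\epsilon$. Then $p=O(1)$ and $u=\Theta(n\epsilon/\sqrt d)=\Omega(\sqrt d)$. It follows that $\Psi(u)=O(\Gamma)$.

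Run Algorithm 1 with $\kappa=\lceil20C\Psi(u)\rceil$ and $J=\lceil\log_2(2n\kappa)\rceil$. Then $\kappa4^{-J}\le n^{-2}$, and $\eta$ is one of the scales. Output a uniformly chosen pivot among $y_2,\dots,y_{\kappa+1}$.

By Lemmas A.1 and A.3, its gap is at least $\epsilon$ with probability at most $\frac1{20}+\frac1{20}$. The number of episodes is $2Jp\kappa=O(\Gamma\log n)$. ∎

## E Auxiliary Lemmas

The first lemma is the partition argument of Russo and Van Roy (2013), stated so that the witnesses are retained.

**Lemma E.1.** Suppose that $|\Delta_i(z_i)|\ge\eta$ and $\sum_{j<i}\Delta_i(z_j)^2\le B$ for all $i$, with $\Delta_i\in\mathcal F-\mathcal F$. Then the sequence $(z_i,\Delta_i)$ splits into at most $1+B/\eta^2$ subsequences that are $\eta$-chains.

*Proof.* Start with $\lfloor B/\eta^2\rfloor+1$ empty lists and process the indices in order. When $i$ is reached, the sum of $\Delta_i^2$ over some list is at most $\eta^2$. Append $i$ to that list. ∎

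**Lemma E.2.** Take $N$ elements of $\{\pm1\}^H$, with repetitions allowed. Let $m_v$ be at most the number of unordered pairs among them that separate at node $v$. For every $\lambda>0$,
$$\sum_{v\in\mathcal V}\min\{1,\lambda^2m_v\}\le2\lambda N\sqrt H .$$

*Proof.* Let $N_v$ count the elements with prefix $v$, and let $v+$ and $v-$ be the children of $v$. Then $m_v\le N_{v+}N_{v-}$. Put $\tau=1/(\lambda\sqrt H)$.

The prefixes with $N_v\ge\tau$ form a possibly empty rooted subtree with at most $N/\tau$ leaves. Hence at most $N/\tau$ nodes have both children in this subtree. Every other node satisfies $m_v\le\tau N_v$, and $\sum_{v\in\mathcal V}N_v=NH$. The sum is therefore at most $N/\tau+\lambda^2\tau NH=2\lambda N\sqrt H$. ∎

**Lemma E.3.** Let $Y_1,\dots,Y_Q$ be independent and nonnegative, with $\mathbb EY_q=1$ and $\mathbb EY_q^2\le V$. Then $\Pr(\sum_qY_q\le Q/2)\le e^{-Q/(8V)}$.

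*Proof.* The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives $\mathbb Ee^{-\lambda Y_q}\le e^{-\lambda+\lambda^2V/2}$ for $\lambda\ge0$. Apply Markov's inequality to $e^{-\lambda\sum_qY_q}$ with $\lambda=1/(2V)$. ∎
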